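# A short proof of high-order coverage for smoothed Bayesian bootstrap quantile intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the main theorem of Kaplan and Hofmann (2019), with one constant corrected. For iid data and a fixed quantile, the smoothed Bayesian bootstrap probability of an interval with interpolated order statistic endpoints differs from its coverage probability by $O(n^{-3/2})$. The quantile function need only have a positive slope and a quadratic remainder at the point of interest. This weakens the original assumption and removes a $[\log(n)]^3$ factor. The proof factors out one uniform spacing, leaving a single beta density to estimate. It also gives the beta approximation to the posterior probability, whose $n^{-1}$ term is half the one originally stated.

**Keywords and phrases:** Bayesian bootstrap, fractional order statistics, uniform spacings

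**MSC subject classifications:** Primary 62G30, secondary 62G15

## 1 Introduction

This note concerns the agreement between posterior and frequentist probabilities for a fixed population quantile under iid sampling. Kaplan and Hofmann (2019, Thm. 2), henceforth KH, state three results on the Bayesian bootstrap (BB) of Rubin (1981) and its continuity-corrected version (CCBB), due to Banks (1988). The first identifies both posterior probabilities of a one-sided interval and expands the CCBB probability around a beta CDF. The second says that the CCBB probability equals the coverage probability in special cases. The third bounds their difference by $O(n^{-3/2}[\log(n)]^3)$ when the density is positive and twice continuously differentiable near the quantile. Theorem 1 below covers all three. Its remainders are $O(n^{-3/2})$, uniformly over the choice of endpoint, and it needs less smoothness.

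One correction is unavoidable: the $n^{-1}$ term in KH's expansion is too large by a factor of two. That expansion is false as printed, and I prove it with the right coefficient. KH's conclusion about coverage is unaffected, because the term cancels in their comparison.

The argument can be summarized as follows. The gap between two adjacent uniform order statistics has size about $n^{-1}$. Deleting it leaves an independent beta variable whose density near the quantile is $O(n^{1/2})$. Curvature of the quantile function across the gap moves an interpolated endpoint by about $n^{-2}$, so it changes coverage by $O(n^{1/2}\cdot n^{-2})$. A Taylor expansion of the CDF of the same beta variable gives the $n^{-1}$ term.

The closest earlier work is Goldman and Kaplan (2017), from whose Theorems 2 and 4 KH obtain both asymptotic statements. Those theorems analyze the intervals of Hutson (1999) using the fractional order statistics of Stigler (1977). They rest on Gaussian approximations to Dirichlet densities and their derivatives, with full proofs in a separate supplement. Their Theorem 2 also covers linear combinations of quantiles, which I do not consider. Here, the coverage probability is never expanded. It is compared with the posterior probability by bounding the chance that two events disagree, and the only asymptotic input is one lemma about a univariate beta density.

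Several ideas below are borrowed. Jones (2002) represents a beta variable as a randomly weighted average of adjacent uniform order statistics. Goldman and Kaplan (2017) use that representation, isolate the spacings, and trace the $n^{-1}$ term to the variance of the weight. The exact identities in Theorem 1 are KH's, although their derivation is shortened. Lemma 2 uses the classical Fourier method for local limit theorems (Petrov, 1975, Ch. VII). Everything needed from these sources is proved here.

The nearly distribution-free coverage of interpolated order statistics is also an older theme; see Hettmansperger and Sheather (1986) and Nyblom (1992). Beran and Hall (1993) study it through expansions of the Rényi representation. For calibrated versions of their intervals, Ho and Lee (2005) already obtain $O(n^{-3/2})$ error with no logarithm.

Section 2 defines the posteriors. Section 3 states two lemmas, and Section 4 states the theorem. Section 5 checks the corrected constant numerically, and Section 6 concludes. All proofs are in Appendix A.

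**Notation.** The sample is $\mathbf Y=(Y_1,\ldots,Y_n)$. As in KH, $\pi_u(\cdot\mid\mathbf Y)$ and $\pi_s(\cdot\mid\mathbf Y)$ are BB and CCBB posterior probabilities, $\mathrm P$ is sampling probability, and $F_\beta(\cdot;a,b)$ is the $\mathrm{Beta}(a,b)$ CDF. The standard normal density is $\phi$. The quantile index $\tau\in(0,1)$ is fixed, and $\sigma^2\equiv\tau(1-\tau)$. Every $O(\cdot)$ bound holds for $n\ge4$, uniformly over the $k$ and $\epsilon$ introduced below.

## 2 Setup

Let $F_Y$ be a CDF, with quantiles $\mathrm Q_u(Y)\equiv\inf\{y:F_Y(y)\ge u\}$. By right-continuity,

$$
y<\mathrm Q_\tau(Y)\iff F_Y(y)<\tau. \tag{1}
$$

This applies both to the true CDF and to a CDF drawn from a posterior.

**Assumption A1.** The $Y_i$ are iid with CDF $F_Y$, and the observed sample has no ties.

Write $Y_{n:1}<\cdots<Y_{n:n}$ for the ordered sample. For an integer $1\le k\le n-1$ and $\epsilon\in[0,1)$, the fractional order statistic is

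$$
Y_{n:k+\epsilon}\equiv(1-\epsilon)Y_{n:k}+\epsilon Y_{n:k+1}.
$$

Define $U_{n:k}$ and $U_{n:k+\epsilon}$ in the same way from iid $\mathrm{Unif}(0,1)$ variables $U_1,\ldots,U_n$. Define $d$ and $z$ by

$$
\frac{k+\epsilon}{n+1}=\tau-dn^{-1/2},\qquad z\equiv d/\sigma. \tag{2}
$$

The BB draws $(p_1,\ldots,p_n)\sim\mathrm{Dir}(1,\ldots,1)$ and puts mass $p_j$ at $Y_{n:j}$. The CCBB draws $(p_1,\ldots,p_{n+1})\sim\mathrm{Dir}(1,\ldots,1)$, which is also the law of the $n+1$ spacings of the $U_i$. It spreads $p_j$ uniformly between $Y_{n:j-1}$ and $Y_{n:j}$ for $2\le j\le n$. It places $p_1$ below the sample and $p_{n+1}$ above it, in a manner that plays no role here. A posterior draw of $F_Y$ therefore satisfies

$$
F_Y(Y_{n:k+\epsilon})=
\begin{cases}
p_1+\cdots+p_k\sim\mathrm{Beta}(k,n-k) & \text{for the BB},\\[2pt]
p_1+\cdots+p_k+\epsilon p_{k+1}\overset{d}{=}U_{n:k+\epsilon} & \text{for the CCBB}.
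\end{cases} \tag{3}
$$

## 3 Results for uniform order statistics

The first step separates the length of the $k$th interior gap from its position. Set

$$
S\equiv U_{n:k+1}-U_{n:k},\qquad V\equiv\frac{U_{n:k}}{1-S},\qquad T\equiv\frac{S}{1-S}.
$$

For any weight $c\in[0,1]$, these definitions give

$$
U_{n:k}+cS-\tau=(1-S)\,[V-\tau-(\tau-c)T]. \tag{4}
$$

Let $C\sim\mathrm{Beta}(\epsilon,1-\epsilon)$ be independent of the $U_i$, with $C=0$ if $\epsilon=0$. Its mean is $\epsilon$ and its variance is $\epsilon(1-\epsilon)/2$. The next lemma combines standard facts with the identity of Jones (2002).

**Lemma 1.** *The variables $V\sim\mathrm{Beta}(k,n-k)$ and $S\sim\mathrm{Beta}(1,n)$ are independent, and $\mathrm E(T^j)=1/\binom{n-1}{j}$ for $1\le j\le n-1$. Moreover,*

$$
U_{n:k}+CS\sim\mathrm{Beta}(k+\epsilon,\,n+1-k-\epsilon).
$$

Let $G$ and $g$ be the CDF and density of $V$. Conditioning on $T$ in (4) gives

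$$
H(c)\equiv\mathrm P(U_{n:k}+cS<\tau)=\mathrm E\,G\big(\tau+(\tau-c)T\big). \tag{5}
$$

Since $T$ is small, what matters is the behavior of $g$ near $\tau$. Let $\delta_0\equiv\min\{\tau,1-\tau\}/2$ and $J\equiv[\tau-\delta_0,\tau+\delta_0]$.

**Lemma 2.** *For $j=0,1,2$, $\sup_{t\in J}|g^{(j)}(t)|=O(n^{(j+1)/2})$. Also,*

$$
g'(\tau)=-n\,z\phi(z)/\sigma^2+O(n^{1/2}).
$$

## 4 Results for fractional order statistics

Only the last part of the theorem needs a differentiability condition.

**Assumption A2.** There are constants $\kappa,L,\delta>0$ such that

$$
\left|\frac{\mathrm Q_u(Y)-\mathrm Q_\tau(Y)}{\kappa}-(u-\tau)\right|\le L(u-\tau)^2\quad\text{whenever }|u-\tau|\le\delta.
$$

KH assume that $F_Y'(\mathrm Q_\tau(Y))>0$ and that $F_Y'''$ is continuous near $\mathrm Q_\tau(Y)$. By the inverse function theorem and Taylor's theorem, their assumption implies A2 with $\kappa=1/F_Y'(\mathrm Q_\tau(Y))$.

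**Theorem 1.** *Let A1 hold, with $\tau\in(0,1)$ fixed. The following hold uniformly over $1\le k\le n-1$ and $\epsilon\in[0,1)$.*

(i) *With $z$ as in (2),*

$$
\begin{aligned}
\pi_u(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y)\mid\mathbf Y)&=F_\beta(\tau;k,n-k),\\
\pi_s(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y)\mid\mathbf Y)&=\mathrm P(U_{n:k+\epsilon}<\tau)\\
&=F_\beta(\tau;k+\epsilon,n+1-k-\epsilon)+\frac{\epsilon(1-\epsilon)}{2n\,\tau(1-\tau)}\,z\phi(z)+O(n^{-3/2}).
\end{aligned}
$$

(ii) *If $Y$ is uniform on an interval, or if $F_Y$ is continuous and $\epsilon=0$, then*

$$
\pi_s(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y)\mid\mathbf Y)=\mathrm P(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y)).
$$

(iii) *Under A2,*

$$
\pi_s(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y)\mid\mathbf Y)=\mathrm P(Y_{n:k+\epsilon}<\mathrm Q_\tau(Y))+O(n^{-3/2}).
$$

*The implied constant depends only on $\tau$ in (i), and only on $(\tau,L,\delta)$ in (iii).*

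By (i), the index $k+\epsilon$ that attains a given CCBB credibility level does not depend on the data. Under A2, part (iii) therefore gives $O(n^{-3/2})$ coverage error for one-sided credible intervals. Equal-tailed two-sided intervals follow by subtraction.

The indices $k=0$ and $k=n$ add nothing difficult. If finite support bounds serve as $Y_{n:0}$ and $Y_{n:n+1}$, the proof of (ii) is unchanged. In (iii), both probabilities are then within $(1-\tau)^n$ of one for $k=0$, and within $\tau^n$ of zero for $k=n$.

KH state (i) without the $2$ in the denominator, following Goldman and Kaplan (2017, Thm. 2(i)). The two versions are incompatible. Take $\tau=1/2$, $d=1$, and $n=m^2$ for even $m\ge4$, so that $\epsilon=1/2-1/m$ and $z=2$. The two $n^{-1}$ terms then differ by $[\phi(2)+o(1)]/n$, which is not $O(n^{-3/2}[\log(n)]^3)$.

The proof also recovers KH's Corollary 2.1 for fixed $\tau$, and it identifies a weight at which smoothing has no effect.

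**Corollary 1.1.** *Under A1, the CCBB probability in Theorem 1(i) minus the BB probability equals*

$$
\frac{(\tau-\epsilon)\,g(\tau)}{n-1}+O(n^{-1})=O(n^{-1/2}).
$$

*The difference is exactly zero when $\epsilon=\tau$.*

## 5 Numerical illustration

The corrected constant can be checked without simulation. Take $n=18$ and $\tau=\epsilon=1/2$. By Corollary 1.1, the CCBB probability is exactly $F_\beta(1/2;k,18-k)$. Table 1 subtracts the beta approximation $F_\beta(1/2;k+0.5,18.5-k)$ and compares the result with both versions of the $n^{-1}$ term. The factor of two is visible even at this sample size. The proofs do not use the table.

**Table 1:** Error of the beta approximation, $n=18$, $\tau=\epsilon=1/2$

| $k$ | CCBB | Beta approximation | Difference | Term in Theorem 1(i) | Term in KH |
|---|---|---|---|---|---|
| 5 | 0.9755 | 0.9719 | 0.0036 | 0.0040 | 0.0080 |
| 6 | 0.9283 | 0.9223 | 0.0060 | 0.0061 | 0.0121 |
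| 7 | 0.8338 | 0.8269 | 0.0069 | 0.0066 | 0.0133 |
| 8 | 0.6855 | 0.6807 | 0.0048 | 0.0045 | 0.0090 |

## 6 Conclusion

The function $H$ in (5) accounts for three of the probabilities in KH's theorem. The BB probability is $H(\tau)$, the CCBB probability is $H(\epsilon)$, and the beta approximation is $\mathrm E\,H(C)$. Under A1 and A2, coverage differs from $H(\epsilon)$ by $O(n^{-3/2})$, because the quantile function is nearly linear across one spacing.

The constants depend on $\tau$, so extreme quantiles need a separate analysis. The analytic calibration of Goldman and Kaplan (2017) uses the coefficient corrected here and also deserves another look.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Recall that independent unit-scale gamma variables, divided by their sum, form a Dirichlet vector independent of that sum. Take such variables $X_1,\ldots,X_4$ with shapes $k,\ \epsilon,\ 1-\epsilon,\ n-k$ and sum $X$, where shape zero means the constant zero. Since $(U_{n:k},S,1-U_{n:k+1})\sim\mathrm{Dir}(k,1,n-k)$, this vector can be realized as $(X_1,X_2+X_3,X_4)/X$.

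The four variables

$$
V=\frac{X_1}{X_1+X_4},\qquad \frac{X_2}{X_2+X_3},\qquad X_1+X_4,\qquad X_2+X_3
$$

are independent, and $S$ is a function of the last two. Hence $V$ and $S$ are independent with the stated laws, and the second variable can serve as $C$. Then $U_{n:k}+CS=(X_1+X_2)/X$, which has the stated beta law. Finally,

$$
\mathrm E(T^j)=n\int_0^1s^j(1-s)^{n-1-j}\,ds=1\Big/\binom{n-1}{j}.\qquad\square
$$

### A.2 Proof of Lemma 2

*Proof.* The density $g(t)$ is $n-1$ times the $\mathrm{Binomial}(n-2,t)$ probability of $k-1$. Let $\psi_t(\theta)\equiv1-t+te^{i\theta}$. Fourier inversion, followed by $j\le2$ differentiations in $t$, gives

$$
g^{(j)}(t)=\frac{(n-1)\cdots(n-1-j)}{2\pi}\int_{-\pi}^{\pi}(e^{i\theta}-1)^j\,\psi_t(\theta)^{n-2-j}\,e^{-i(k-1)\theta}\,d\theta. \tag{6}
$$

Because $|\psi_t(\theta)|^2=1-4t(1-t)\sin^2(\theta/2)$, there is a $\gamma\in(0,\sigma^2/2]$ with $|\psi_t(\theta)|\le e^{-\gamma\theta^2}$ for $t\in J$ and $|\theta|\le\pi$. The first claim follows from $|e^{i\theta}-1|\le|\theta|$ and

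$$
\int_{\mathbb R}|\theta|^r e^{-\gamma n\theta^2}\,d\theta=O(n^{-(r+1)/2})\quad\text{for fixed }r\ge0. \tag{7}
$$

For $j=1$ and $t=\tau$, the integrand in (6) is the product of

$$
\begin{aligned}
e^{i\theta}-1&=i\theta+O(\theta^2),\\
e^{i[(n-3)\tau-k+1]\theta}&=e^{id\sqrt n\,\theta}+O(|\theta|),\\
[e^{-i\tau\theta}\psi_\tau(\theta)]^{n-3}&=e^{-n\sigma^2\theta^2/2}+O\big((\theta^2+n|\theta|^3)e^{-\gamma n\theta^2}\big).
\end{aligned}
$$

The second line uses $(n-3)\tau-k+1=d\sqrt n+O(1)$, from (2). The third uses the Taylor expansion $e^{-i\tau\theta}\psi_\tau(\theta)=e^{-\sigma^2\theta^2/2}+O(|\theta|^3)$ and the inequality $|x^m-y^m|\le m|x-y|\max\{|x|,|y|\}^{m-1}$.

The product of the leading terms approximates the integrand within $O((\theta^2+n\theta^4)e^{-\gamma n\theta^2})$. By (7), this error integrates to $O(n^{-3/2})$. Extending the leading integral to $\mathbb R$ costs an exponentially small amount, and Fourier inversion for $\phi'$ gives

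$$
\frac1{2\pi}\int_{\mathbb R}i\theta\,e^{id\sqrt n\,\theta-n\sigma^2\theta^2/2}\,d\theta=\frac{\phi'(z)}{n\sigma^2}=-\frac{z\phi(z)}{n\sigma^2}.
$$

Multiplying by $(n-1)(n-2)$ proves the second claim, since $z\phi(z)$ is bounded. $\square$

### A.3 Proof of Theorem 1

*Proof.* **Part (i).** The two exact identities follow from (1) and (3).

For the expansion, Lemma 2 gives, for every real $x$,

$$
G(\tau+x)=G(\tau)+g(\tau)x+\tfrac12g'(\tau)x^2+O(n^{3/2}|x|^3).
$$

For $|x|\le\delta_0$ this is Taylor's theorem. For $|x|>\delta_0$, every term is itself $O(n^{3/2}|x|^3)$. Substitute $x=(\tau-c)T$ and take expectations. By (5) and the moments in Lemma 1, uniformly over $c\in[0,1]$,

$$
H(c)=G(\tau)+\frac{g(\tau)}{n-1}(\tau-c)+\frac{g'(\tau)}{(n-1)(n-2)}(\tau-c)^2+O(n^{-3/2}). \tag{8}
$$

The CCBB probability is $H(\epsilon)$. By Lemma 1, $F_\beta(\tau;k+\epsilon,n+1-k-\epsilon)=\mathrm E\,H(C)$. Since $\mathrm E(C)=\epsilon$, the constant and linear terms of (8) cancel in the difference:

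$$
H(\epsilon)-\mathrm E\,H(C)=-\frac{g'(\tau)\operatorname{Var}(C)}{(n-1)(n-2)}+O(n^{-3/2})
=\frac{\epsilon(1-\epsilon)}{2n\sigma^2}\,z\phi(z)+O(n^{-3/2}).
$$

The last step uses Lemma 2 and $\operatorname{Var}(C)=\epsilon(1-\epsilon)/2$.

**Part (ii).** To compute sampling probabilities, take $Y_i=\mathrm Q_{U_i}(Y)$, so that $Y_{n:j}=\mathrm Q_{U_{n:j}}(Y)$. If $F_Y$ is continuous, then $F_Y(Y_{n:j})=U_{n:j}$. If $Y$ is uniform, then $F_Y$ is also affine on the support. In both cases of (ii), therefore, $F_Y(Y_{n:k+\epsilon})=U_{n:k+\epsilon}$. By (1), the coverage probability is $H(\epsilon)$.

**Part (iii).** Keep this construction, and decrease $\delta$ if necessary so that $\delta\le\delta_0$. Put

$$
A\equiv\frac{Y_{n:k+\epsilon}-\mathrm Q_\tau(Y)}{\kappa},\qquad B\equiv U_{n:k+\epsilon}-\tau.
$$

The coverage probability is $\mathrm P(A<0)$, and the CCBB probability is $\mathrm P(B<0)$. It suffices to bound the probability of the event $D$ that exactly one of $A$ and $B$ is negative.

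The quantile function is nondecreasing and, by A2, has a positive derivative at $\tau$. Thus $A$ and $B$ are both negative if $U_{n:k+1}<\tau$, and neither is negative if $U_{n:k}>\tau$. On $D$, it follows that $U_{n:k}\le\tau\le U_{n:k+1}$.

Suppose $D$ occurs and $T\le\delta$. Both $U_{n:k}$ and $U_{n:k+1}$ are then within $S\le\delta$ of $\tau$. Applying A2 to each and averaging with weights $1-\epsilon$ and $\epsilon$ gives $|A-B|\le LS^2$. Since exactly one of $A$ and $B$ is negative, $|B|\le LS^2$. Identity (4), first with $c=0,1$ and then with $c=\epsilon$, now yields

$$
|V-\tau|\le T\le\delta_0,\qquad |V-\tau-(\tau-\epsilon)T|\le\frac{LS^2}{1-S}\le LT^2.
$$

So $V$ lies in a subinterval of $J$ that is determined by $T$ and has length at most $2LT^2$. Since $V$ is independent of $T$,

$$
\mathrm P(D)\le\mathrm P(T>\delta)+2L\,\mathrm E(T^2)\sup_{t\in J}g(t).
$$

The first term equals $(1+\delta)^{-n}$, because $S\sim\mathrm{Beta}(1,n)$. The second is $O(n^{-2}\cdot n^{1/2})=O(n^{-3/2})$ by Lemmas 1 and 2. $\square$

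### A.4 Proof of Corollary 1.1

*Proof.* The difference is $H(\epsilon)-G(\tau)$. Its expansion follows from (8) and Lemma 2. When $\epsilon=\tau$, (5) gives $H(\tau)=G(\tau)$. $\square$
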